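# A Tight Bound for Stable Local Mechanisms in Energy-Aware Online Task Offloading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu et al. solve energy-aware online task offloading through a congestion game. Their approximation ratio is about $2.62R_F$, where $R_F$ is the largest ratio between a server's highest and lowest frequency. This paper determines how far local changes to the game can improve that ratio. We allow arbitrary positive charges that depend on the task weights at a resource, ignore device identities, and are inversely proportional to capacity when it is fixed. If such a mechanism always has a pure Nash equilibrium, then its price of anarchy is at least $(3+\sqrt5)/2\approx2.618$, even when tolls are not counted. In contrast, local tolls achieve about 2.012 for unweighted tasks. We match the lower bound for all convex energy functions, which removes $R_F$. We also show that the equilibrium requirement causes the barrier: without it, and at fixed frequencies, a local mechanism achieves 2.1025 for coarse correlated equilibria. As a by-product, the ratio $(5+\sqrt5)/4$ of a known local search for weighted completion time is shown to be tight.**

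***Index Terms*—Online Task Offloading, Frequency Scaling, Price of Anarchy, Lower Bounds**

## I. Introduction

In mobile edge computing, a device sends its task through a base station to a server. Devices compete for bandwidth and processing power, and faster processing costs more energy. Liu, Mao, Shang, Liu, and Yang [1] minimize the time average latency of such a system under an energy cost budget. In each slot, their algorithm CGBA lets devices improve their routes until they reach an approximate equilibrium, and a separate step updates the frequencies. The resulting ratio is $2.62R_F/(1-8\lambda)$, where $\lambda$ is a stopping tolerance.

This paper asks whether a better game gives a better ratio. The operator could divide bandwidth differently, leave capacity idle, or add tolls. Since a controller can simulate the game, the tolls need not even be paid. For unweighted tasks, such changes lower the ratio from 2.5 to about 2.012 [6], [7].

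A lower bound is challenging because a charge can be an arbitrary function of the whole multiset of weights at a resource. It need not be monotone or continuous, and the charges need not add up to the latency. An instance that is bad for CGBA therefore says little about other games. We construct a random process of task arrivals and departures that defeats every potential function at once.

Let $\varphi=(1+\sqrt5)/2$. We use *local mechanism* for the anonymous, capacity-scaled charges of Definition 1, and call a mechanism *stable* if it always has a pure Nash equilibrium. Our contributions are the following.

- We prove that every stable local mechanism has price of anarchy at least $\varphi^2\approx2.618$, even with fixed frequencies and at most two routes per device (Theorem 1).
- We design a stable local mechanism that attains $\varphi^2$ for convex energy functions and any frequency ranges. Under independent periodic states with bounded costs, it replaces the online ratio of [1] by $\varphi^2/(1-\epsilon)$ (Theorems 2 and 3).
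- We give a local mechanism, necessarily not stable, whose coarse correlated equilibria have ratio at most 2.1025 at fixed frequencies (Theorem 4).
- We apply the lower bound to congestion games with resource-dependent weights and to a scheduling algorithm whose ratio was known to lie between 1.791 and 1.809 (Corollaries 1 and 2).

Section II reviews earlier work, and Section III gives the model. Section IV proves the lower bound. Section V presents the matching algorithm, Section VI contains the extensions, and Section VII concludes.

## II. Related Works

Offloading games with optimal resource shares are studied by Jošilo and Dán in [2] and by Liu *et al.* in [1]. They are weighted congestion games with linear latencies. In [3], Awerbuch *et al.* show that such games have price of anarchy $\varphi^2$. In [4], Caragiannis *et al.* prove matching bounds for load balancing, and we borrow their representation of players as edges of a graph. These results concern one fixed charging rule.

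Other papers optimize the rule. For unweighted players, Caragiannis *et al.* obtain 2.155 with local tolls in [5]. Paccagnan *et al.* [6] and Ravindran Vijayalakshmi and Skopalik [7] obtain about 2.012, which is optimal for local tolls. Pure equilibria exist automatically in that setting.

The closest work is [8], where Gkatzelis *et al.* prove that the Shapley value is optimal among budget-balanced rules that guarantee pure equilibria. For linear latencies, this is the rule of CGBA. Their rules may depend on identities, while ours may not. However, budget balance excludes the tolls that help in [5]–[7]. Our lower bound drops budget balance and uses only the routes of the offloading model.

In [9], Gopalakrishnan *et al.* show that guaranteed equilibria force a potential function in general cost-sharing games. Lemma 1 adapts this idea to our topology, using the symmetry condition of Monderer and Shapley [10]. Our upper bounds use Roughgarden's smoothness method [11] and Neely's drift-plus-penalty method [12].

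Our lower bound concerns equilibria and is not a computational hardness result. At fixed frequencies, centralized rounding achieves $2+\epsilon$ [13].

| Notation | Meaning |
|---|---|
| $I$ | number of devices |
| $w_{i,r}$, $m_r$ | weight of device $i$ at resource $r$, multiplier of $r$ |
| $L(X)$ | sum of the weights in $X$ |
| $S(X)$ | $L(X)^2+\sum_{w\in X}w^2$ |
| $c(w,X)$ | unit charge to weight $w$ when the other weights are $X$ |
| $T(\mathbf z,\Omega)$, $G(\Omega)$ | overall latency, overall energy consumption |

TABLE I: Important Notations

## III. System Model and Problem Formulation

### A. System Model

We use the model of [1]. In each slot, every device chooses a *route*. It consists of a base station $k$ that covers the device and a server $n$ linked to $k$ with suitability $\sigma_{i,n}\in(0,1]$. Suitability zero makes a server unusable. The links are common to all devices. They can form any bipartite graph, since a server can be its own cluster and a base station can connect to several clusters.

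A route uses three resources. For data length $d_i$, task size $f_i$, spectrum efficiencies $h$, and bandwidths $W$, their parameters are as follows.

| Resource | Weight $w_{i,r}>0$ | Multiplier $m_r$ |
|---|---|---|
| access link of $k$ | $\sqrt{d_i/h_{i,k}}$ | $1/W_k^A$ |
| fronthaul of $k$ | $\sqrt{d_i/h_k^F}$ | $1/W_k^F$ |
| server $n$ | $\sqrt{f_i/\sigma_{i,n}}$ | $1/\omega_n$ |

Any positive access and server weights can be realized by choosing $h_{i,k}$, $f_i$, and $\sigma_{i,n}$.

A device with share $\psi$ of resource $r$ has latency $m_rw_{i,r}^2/\psi$ there. Let $X_r$ be the multiset of weights at $r$ under the route profile $\mathbf z$. By the Cauchy–Schwarz inequality, shares proportional to the weights are optimal. They give overall latency

$$T(\mathbf z,\Omega)=\sum_r m_rL(X_r)^2 .$$

Here $\Omega$ lists the frequencies $\omega_n\in[F_n^L,F_n^U]$, with $F_n^L>0$. Server $n$ consumes energy $g_n(\omega_n)$, where $g_n$ is convex and continuous. Let $G(\Omega)=\sum_ng_n(\omega_n)$.

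For electricity price $p_t\ge0$ and budget $\bar C$, the excess cost in slot $t$ is $\theta_t=p_tG(\Omega_t)-\bar C$. The online problem minimizes the time average expected latency while keeping the time average expected excess at most zero.

We write $X+w$ and $X-w$ for insertion and deletion of one element. We will often use

$$S(X+w)-S(X)=2w\,(L(X)+w),\qquad L(X)^2\le S(X)\le2L(X)^2. \tag{1}$$

### B. Problem Formulation

**Definition 1.** A *local mechanism* has three positive functions $c^A,c^F,c^S$, one for each kind of resource. At a resource $r$ of fixed capacity, a device of weight $w$ is charged $m_rc(w,X)$, where $c$ is the corresponding function and $X$ contains the other users' weights. At a server with adjustable frequency, the charges and the frequency may depend on the weights present, the server's own parameters, and a common energy price.

A device's cost is the sum of its three charges. An *equilibrium* is a route profile in which no device can lower its cost by changing its route. The mechanism is *stable* if every instance has an equilibrium. This is necessary for best responses always to terminate.

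CGBA uses $c(w,X)=w(L(X)+w)$. Any other sharing rule $\psi(w,X)$ is covered by $c=w^2/\psi$, including rules that leave capacity idle. Any nonnegative toll function of $(w,X)$ can be added to $c$.

At fixed frequencies, the *price of anarchy* is the supremum of $T(\mathbf z)/\min T$ over instances and equilibria. Tolls and inefficient shares are not counted in $T$, which only strengthens a lower bound. The worst equilibrium is the relevant one for a guarantee on every run, because CGBA starts from a random profile.

## IV. Problem Simplification and Lower Bound

In this section, we first reduce the problem to charging functions that have a potential. We then construct bad equilibria for all such functions.

### A. Stability Forces a Potential

Call $c$ *symmetric* if, for all $w,v,X$,

$$c(w,X+v)-c(w,X)=c(v,X+w)-c(v,X). \tag{2}$$

For symmetric $c$, let $P(\{w_1,\dots,w_n\})=\sum_jc(w_j,\{w_1,\dots,w_{j-1}\})$. By (2), exchanging adjacent elements does not change the sum. Thus $P$ is well defined, $P(\emptyset)=0$, and $c(w,X)=P(X+w)-P(X)$.

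**Lemma 1.** *In a stable local mechanism, $c^A$ or $c^S$ is symmetric.*

*Proof.* Suppose neither is. Choose $w,v,X$ for which the left side $\alpha$ and the right side $\beta$ of (2) differ under $c^A$. Exchanging $w$ and $v$ if needed, assume $|\alpha|\ge|\beta|$. Choose $w',v',X',\alpha',\beta'$ likewise for $c^S$.

Take two pairs of base stations $B_1,B_3$ and two pairs of servers $B_2,B_4$, with indices modulo 4. Label the members of each pair 0 and 1. Link equal labels between $B_i$ and $B_{i+1}$ for $i=1,2,3$. Link opposite labels between $B_4$ and $B_1$.

Device $i\in\{1,2,3,4\}$ can use only members of $B_i$ and $B_{i+1}$, so it has exactly two routes. Its weight in $B_i$ is $w$ or $w'$, and its weight in $B_{i+1}$ is $v$ or $v'$. The primed values apply to servers.

Add background devices with weights $X$ at each of the four base stations and $X'$ at each of the four servers. Each has a single route, completed by a private server or base station. Give the four access links multiplier $m$ and the four servers multiplier $m'$.

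Ignore the fronthaul for now. The cost of device $i$ is a constant plus a term for each neighbor that it meets. A meeting in $B_i$ adds $m\alpha$ to the cost of device $i$ and $m\beta$ to that of device $i-1$, with primes for servers.

If $\alpha\beta<0$, take $m=1$ and $m'$ sufficiently small. One of devices 4 and 1 strictly prefers to meet in $B_1$, and the other strictly prefers not to. Hence there is no equilibrium. The case $\alpha'\beta'<0$ is the same with $B_2$.

Otherwise, $|\alpha|>|\beta|$ and $|\alpha'|>|\beta'|$. Set $m=1/|\alpha|$ and $m'=1/|\alpha'|$. For device $i$, the meeting in $B_i$ now outweighs the meeting in $B_{i+1}$. In equilibrium, it must avoid device $i-1$ if the relevant coefficient $\alpha$ or $\alpha'$ is positive, and meet it otherwise.

The number of avoiding devices is even. Following the four routes around the ring, the label therefore changes an even number of times within pairs and once along a link. This is impossible.

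All preferences used above are strict, so they persist for small positive fronthaul multipliers. This contradicts stability. □

### B. Patterns That Defeat Every Potential

A *pattern* $(X,y,\nu)$ consists of resident weights $X$, a visitor weight $y\ge0$, and a mass $\nu>0$. It is *open* if $y>0$ and *closed* otherwise. Set $c(0,X)=0$, and let

$$a(X)=\sum_{w\in X}c(w,X-w)$$

be the total unit charge to the residents.

**Lemma 2.** *For every $\delta>0$, there is a finite list of patterns with rational masses such that*

$$\sum\nu\,a(X)=\sum\nu\,c(y,X)\quad\text{for every symmetric }c, \tag{3}$$

$$\sum\nu\,L(X)^2\ge(\varphi^2-\delta)\sum\nu\,y^2. \tag{4}$$

*The list contains $(\emptyset,1,1)$ and a closed pattern with $X\ne\emptyset$.*

*Proof.* Fix a positive integer $n$ and define a random process with $X_0=\{1\}$. The empty multiset is absorbing. From a nonempty $X_t$, the process moves as follows.

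- If $t<n$, it chooses uniformly among $|X_t|+1$ moves: delete one of the elements, or insert the weight $L(X_t)/\varphi$.
- If $t\ge n$, it chooses uniformly among the $|X_t|$ deletions.

We have $|X_t|\le t+1$ and $X_{2n+1}=\emptyset$.

For every $t$ and every nonempty possible value $X$ of $X_t$, record one pattern. Its mass is $\Pr[X_t=X]$ divided by the number of moves. Its visitor weight is $L(X)/\varphi$ if $t<n$, and 0 otherwise. Finally, add $(\emptyset,1,1)$. A closed pattern occurs because $X_n$ can be nonempty.

Let $c$ be symmetric with potential $P$. Along every trajectory,

$$0=P(X_{2n+1})=c(1,\emptyset)+\sum_{t=0}^{2n}\big(P(X_{t+1})-P(X_t)\big).$$

Taking expectations gives $0=\sum\nu\,(c(y,X)-a(X))$, which is (3).

For (4), consider a nonempty state of load $x$ at a time $t<n$. By (1), the possible deletions decrease $S$ by a total of $2x^2$. The insertion increases it by $2x^2(\varphi^{-1}+\varphi^{-2})=2x^2$. Hence $S(X_t)$ is a martingale up to time $n$. It follows that $\mathbb E[S(X_t)]=2$ and $\mathbb E[L(X_t)^2]\ge1$ for $t\le n$. Therefore

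$$Z:=\sum_{\rm open}\nu L(X)^2\ge\sum_{t=0}^{n-1}\frac1{t+2}.$$

We also have $\sum\nu L(X)^2\ge Z$ and $\sum\nu y^2=1+Z/\varphi^2$. Since $Z\to\infty$ as $n\to\infty$, (4) follows. □

### C. From Patterns to Equilibria

Equation (3) says that staying and moving cost the same in total. We next make this true for each device.

A *forest instance* is a rooted forest whose nodes are resources. Each edge is a device that must use one of its two endpoints. In the *home profile*, every device uses its parent endpoint, and $X_r$ denotes the weights at $r$. In the *away profile*, every device uses its child endpoint. Each nonroot $r$ then has one user, whose weight is denoted by $y_r$. Set $y_r=0$ at roots.

**Lemma 3.** *Let $c$ be positive and symmetric, and take a list from Lemma 2. Let $\Phi\ge0$ be a function on multisets with $\Phi(\emptyset)=0$. For every $\delta'>0$, there is a finite forest instance whose home profile is a strict equilibrium under $c$ and satisfies*

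$$\frac{\sum_rm_r\Phi(X_r)}{\sum_rm_ry_r^2}\ge\frac{\sum\nu\,\Phi(X)}{\sum\nu\,y^2}-\delta'. \tag{5}$$

*Proof.* Let $\Lambda>0$ be the common value in (3), and let $\gamma=\sum_{\rm open}\nu\,a(X)/\Lambda$. Some closed pattern has residents, so $\gamma<1$.

We build a random forest with generations $0,\dots,J+1$. Generation 0 has one node for each closed pattern $(X,0,\nu)$, with residents $X$ and multiplier $\nu$.

Consider a resident of generation $j<J$ whose home charge is $e$. Draw an open pattern $(X,y,\nu)$ with probability $\nu\,c(y,X)/\Lambda$. Create a child node with new residents $X$ and multiplier $e/c(y,X)$. Give the original device weight $y$ at this child. It is then indifferent between its two endpoints.

For residents of generation $J$, do the same but always use the pattern $(\emptyset,1,1)$. This ends the construction.

Let $e_j$ be the total home charge in generation $j$, so $e_0=(1-\gamma)\Lambda$. For any function $f$ of a pattern and any $j<J$,

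$$\mathbb E\sum_{r\text{ in generation }j+1}m_rf(X_r,y_r)=\frac{\mathbb E[e_j]}{\Lambda}\sum_{\rm open}\nu f(X,y).$$

Taking $f=a$ gives $\mathbb E[e_j]=\gamma^j(1-\gamma)\Lambda$. The expected sum of $m_rf$ over generations $0,\dots,J$ is thus

$$\sum_{\rm closed}\nu f+(1-\gamma^J)\sum_{\rm open}\nu f.$$

Generation $J+1$ adds nothing to the numerator on the left of (5). It adds $\mathbb E[e_J]/c(1,\emptyset)\to0$ to the expected denominator. Hence the expected numerator and denominator converge to $\sum\nu\,\Phi(X)$ and $\sum\nu y^2$.

Some realization has a ratio at least the ratio of the expectations. For large $J$, it satisfies (5) with strict inequality. Multiply the multipliers in generation $j$ by $(1+\eta)^j$ for a small $\eta>0$. This makes the equilibrium strict and preserves (5). □

**Theorem 1.** *For every stable local mechanism and every $\epsilon>0$, there is an offloading instance with fixed frequencies, at most two routes per device, and an equilibrium $\mathbf z$ such that*

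$$T(\mathbf z)\ge(\varphi^2-\epsilon)\min_{\mathbf z^*}T(\mathbf z^*).$$

*Proof.* By Lemma 1, $c^A$ or $c^S$ is symmetric. Apply Lemmas 2 and 3 to that function with $\Phi=L^2$. We obtain a forest whose home latency is at least $\varphi^2-\epsilon/2$ times its away latency.

If the function is $c^A$, make each node a base station. Each device is covered by its two endpoints and can use only a private server linked to both. If the function is $c^S$, make each node a server. Each device is covered only by a private base station linked to its two endpoints.

In both cases, give all remaining resources sufficiently small positive multipliers. The strict equilibrium survives, and the ratio changes by less than $\epsilon/2$. □

Repeating this instance in every slot with a nonbinding budget gives the same bound for the online problem.

## V. Algorithm Design

In this section, we match Theorem 1 when frequencies are adjustable. The factor $R_F$ enters the analysis of [1] because routes are chosen at frozen frequencies. We instead include the change of frequency in each charge.

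### A. Algorithm Design for Each Slot

Fix an energy price $\kappa\ge0$. For server $n$, let $H_n=\sqrt5\,\kappa g_n$. Treat a link $r$ as a server with the single feasible frequency $1/m_r$ and $H_r=0$. For every resource, define

$$P_r(X)=\min_\omega\left\{\frac{S(X)}\omega+H_r(\omega)\right\}. \tag{6}$$

The resource runs at a minimizing frequency and charges a user of weight $w\in X$ the amount $P_r(X)-P_r(X-w)$.

At fixed capacity, this is twice the charge of CGBA, so the mechanism is local. It is stable because $\sum_rP_r(X_r)$ is an exact potential. Like [1], we assume that the convex frequency subproblems are solved exactly.

**Algorithm 1** (parameters $V>0$ and $\epsilon\in[0,1)$). Set $Q(1)=0$. In each slot $t$:

1. Observe the state and set $\kappa=(1-\epsilon)Q(t)p_t/V$.
2. Give each device the route that would be cheapest for it in an empty system.
3. While some device can lower its cost by more than $\epsilon\,T(\mathbf z,\Omega)/I$, let it move and update $\Omega$ by (6).
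4. Apply $(\mathbf z,\Omega)$ with shares proportional to the weights.
5. Set $Q(t+1)=\max\{Q(t)+\theta_t,0\}$.

### B. Performance Analysis

First, we analyze one resource and omit its index. Write $P(X)=F(\sqrt{S(X)})$, where

$$F(s)=\min_\omega\{s^2/\omega+H(\omega)\}.$$

The expression in braces is jointly convex, so $F$ is convex. It is also nondecreasing for $s\ge0$. If $\omega$ is a minimizer at $s$, the parabola $u\mapsto u^2/\omega+H(\omega)$ touches $F$ from above at $s$. Hence $F$ is differentiable there, with $F'(s)=2s/\omega$.

**Lemma 4.** *Let $X$ and $Y$ be possibly overlapping sets of devices, with total weights $x$ and $y$. Let $\omega$ minimize (6) for $X$, and let $\omega^*$ be any feasible frequency. Define*

$$\Delta=\sum_{i\in X\setminus Y}\big(P(X)-P(X-w_i)\big)-\sum_{i\in Y\setminus X}\big(P(X+w_i)-P(X)\big).$$

*Then*

$$\varphi\Delta\ge\sqrt5\left(\frac{x^2}\omega-\varphi^2\frac{y^2}{\omega^*}\right)+H(\omega)-H(\omega^*). \tag{7}$$

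*Proof.* Divide all frequencies by $\omega$ and all weights by $\sqrt\omega$. We may then assume $\omega=1$ and write $\omega^*=\tau$. Let $\ell_i=P(X)-P(X-w_i)$ and $\Psi(w)=P(X+w)-P(X)$. We use

$$2\varphi xy\le\tau x^2+\varphi^2y^2/\tau,\qquad2\varphi-1=\sqrt5,\qquad\varphi^2+2\varphi=\sqrt5\,\varphi^2. \tag{8}$$

Keeping the frequency at 1 in (6) gives $\ell_i\ge2w_ix$ and $\Psi(w)\le2w(x+w)$.

*Case 1: $\tau>1$.* The function $w\mapsto\sqrt{S(X+w)}$ is a Euclidean norm of an affine function of $w$. Hence $\Psi$ is convex, with $\Psi(0)=0$ and $\Psi'(0)=2x$. In particular, $\Psi$ is superadditive and $\Psi(w)\ge2xw$. Thus

$$\Delta\ge2x^2-\sum_{i\in X\cap Y}2xw_i-\sum_{i\in Y\setminus X}\Psi(w_i)\ge2x^2-\Psi(y).$$

Let $\eta=(\tau-1)/\varphi$ and bound $P(X+y)$ using the feasible frequency $1+\eta$. Convexity of $H$ and $S(X)\ge x^2$ give

$$\varphi\Psi(y)\le\frac{2\varphi xy+2\varphi y^2-(\tau-1)x^2}{1+\eta}+H(\tau)-H(1).$$

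By (8), the numerator is at most $x^2+(\varphi^2+2\varphi\tau)y^2/\tau$. Since $\tau=1+\varphi\eta$ and $\varphi\le2$, we have $\varphi^2+2\varphi\tau\le(\varphi^2+2\varphi)(1+\eta)$. The fraction is therefore at most $x^2+\sqrt5\,\varphi^2y^2/\tau$, which proves (7).

*Case 2: $\tau\le1$.* We first show

$$\varphi\sum_{i\in X}\ell_i\ge(2\varphi-1+\tau)x^2+H(1)-H(\tau). \tag{9}$$

If $X$ is empty, this holds because 1 minimizes $H$. Otherwise, set $u_i=w_i/x$ and $\eta_i=(1-\tau)u_i/\varphi$. Bound $P(X-w_i)$ using the feasible frequency $1-\eta_i$. Convexity of $H$ gives

$$\ell_i\ge2w_ix-\frac{\eta_iS(X-w_i)}{1-\eta_i}+\frac{u_i}\varphi\big(H(1)-H(\tau)\big).$$

To obtain (9), it suffices to prove $\sum_iu_iS(X-w_i)/(1-\eta_i)\le x^2$. The sum is zero if $|X|=1$. Otherwise, let $q=\sum_iu_i^2<1$. Since $\eta_i\le u_i<1$, the sum divided by $x^2$ is at most

$$\sum_iu_i\frac{(1-u_i)^2+q-u_i^2}{1-u_i}=1-\sum_i\frac{u_i^2(u_i-q)}{1-u_i}=1-\sum_i\frac{u_i(u_i-q)^2}{(1-u_i)(1-q)}\le1.$$

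The second equality uses $\sum_iu_i(u_i-q)=0$. This proves (9).

Next, let $s=\sqrt{S(X)}$ and $s_i=\sqrt{S(X-w_i)}$. The triangle inequality gives $s-s_i\le\sqrt2\,w_i$. By convexity of $F$,

$$\ell_i\le2s(s-s_i)=s^2-s_i^2+(s-s_i)^2\le2w_i(x+w_i).$$

The same upper bound holds for $\Psi(w_i)$. Consequently,

$$\Delta\ge\sum_{i\in X}\ell_i-\sum_{i\in Y}2w_i(x+w_i)\ge\sum_{i\in X}\ell_i-2xy-2y^2.$$

Combining this with (8), (9), and $\tau\le1$ proves (7). □

**Theorem 2.** *Let $R=\varphi^2/(1-\epsilon)$. In every slot, the decision $(\mathbf z,\Omega)$ of Algorithm 1 and any feasible decision $(\mathbf z^*,\Omega^*)$ satisfy*

$$VT(\mathbf z,\Omega)+Q(t)p_tG(\Omega)\le RV\,T(\mathbf z^*,\Omega^*)+Q(t)p_tG(\Omega^*). \tag{10}$$

*For $\epsilon=0$, this holds at every equilibrium. For $\epsilon>0$, the algorithm makes at most $8I\ln I/\epsilon$ moves per slot.*

*Proof.* Apply Lemma 4 at each resource, with $X$ and $Y$ its users under $\mathbf z$ and $\mathbf z^*$. The sum of the terms $\Delta$ equals the sum of the gains from unilateral moves to the routes in $\mathbf z^*$. At termination, it is at most $\epsilon T(\mathbf z,\Omega)$. Since $\varphi<\sqrt5$,

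$$(1-\epsilon)T(\mathbf z,\Omega)+\kappa G(\Omega)\le\varphi^2T(\mathbf z^*,\Omega^*)+\kappa G(\Omega^*).$$

Substituting the value of $\kappa$ gives (10).

To count moves, let $\tilde F_r=F_r-F_r(0)$ and $\Pi=\sum_r\tilde F_r(\sqrt{S(X_r)})$. Convexity gives $\tilde F_r(s)\le sF_r'(s)$, so $\Pi\le4T$. Each move therefore multiplies $\Pi$ by at most $1-\epsilon/(4I)$.

We have $\tilde F_r(ks)\le k^2\tilde F_r(s)$ for $k\ge1$, because $H_r-\min H_r\ge0$. Also, $\sqrt{S(X)}$ lies between $\max_{w\in X}\sqrt2\,w$ and $\sum_{w\in X}\sqrt2\,w$. Together with monotonicity and convexity, these facts give

$$\frac1I\sum_{w\in X}\tilde F_r(\sqrt2\,w)\le\tilde F_r\big(\sqrt{S(X)}\big)\le I\sum_{w\in X}\tilde F_r(\sqrt2\,w).$$

Step 2 minimizes $\sum_r\sum_{w\in X_r}\tilde F_r(\sqrt2\,w)$. Thus the initial value of $\Pi$ is at most $I^2$ times its positive minimum, and the bound follows. □

At fixed frequencies and $\epsilon=0$, (10) bounds the price of anarchy by $\varphi^2$. By Theorem 1, no stable local mechanism can guarantee a smaller coefficient at all equilibria.

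Next, we derive the online guarantee.

**Assumption 1.** The states are independent across slots, their distributions have period $D$, and $|\theta_t|\le\theta_{\max}$ for every decision.

A *benchmark* is a possibly randomized policy that meets the time average budget and uses only the current state and $t\bmod D$. Lemma 2 of [1] states that a policy of this kind is optimal under the feasibility assumption of that paper.

**Theorem 3.** *Suppose Assumption 1 holds, and let $\rho^*<\infty$ be the time average expected latency of any benchmark. The latencies $T_t$ and excess costs $\theta_t$ of Algorithm 1 satisfy*

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E[T_t]\le\frac{\varphi^2}{1-\epsilon}\rho^*+\frac{D\theta_{\max}^2}{2V},\qquad\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E[\theta_t]\le0.$$

*Proof.* Mark the benchmark's quantities with a star, and let $t_0$ be the first slot of the period containing $t$. The queue update, (10), and $|Q(t)-Q(t_0)|\le(t-t_0)\theta_{\max}$ give

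$$\tfrac12\big(Q(t+1)^2-Q(t)^2\big)+VT_t\le RV\,T_t^*+Q(t_0)\theta_t^*+\big(t-t_0+\tfrac12\big)\theta_{\max}^2.$$

The backlog $Q(t_0)$ is independent of that period's states, and the benchmark's expected excess over a period is at most zero. Summing over $n$ slots, with $n$ a multiple of $D$, yields

$$\tfrac12\mathbb E[Q(n+1)^2]+V\sum_{t=1}^n\mathbb E[T_t]\le n\big(RV\rho^*+\tfrac12D\theta_{\max}^2\big).$$

This gives the latency bound and $\mathbb E[Q(n+1)]=O(\sqrt n)$. The budget bound follows from $\sum_{t\le n}\theta_t\le Q(n+1)$. An incomplete period affects neither limit. □

## VI. Extensions

### A. Mechanisms That Are Not Stable

We now show that Theorem 1 needs stability. A *coarse correlated equilibrium* is a distribution over profiles under which no device gains in expectation by switching to a fixed route. Such distributions always exist, include all pure equilibria, and are approached by no-regret learning [11].

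Let $k=1.45$, and let $M(X)$ be the largest weight in $X$, with $M(\emptyset)=0$. At every resource, use

$$b(X)=0.65M(X)+0.4L(X),\qquad c(w,X)=2kw\,b(X)+\max\{kw-b(X),0\}^2. \tag{11}$$

The charge equals $k^2w^2+b(X)^2$ when $kw\ge b(X)$, and it never exceeds this value. It is a weighted counterpart of the recursively defined tolls in [6].

**Theorem 4.** *At fixed frequencies, every coarse correlated equilibrium under (11) has expected latency at most $k^2=2.1025$ times the optimum.*

*Proof.* We first show

$$a(X)\ge L(X)^2+b(X)^2. \tag{12}$$

The empty case is trivial. Otherwise, scale so that $M(X)=1$ and single out one largest task. Let $u$ be the total weight of the other tasks and $s\le1$ their largest weight, with $u=s=0$ if there are none.

The right side of (12) is $k^2+2.84u+1.16u^2$. The other tasks together pay at least

$$2.9u\big(1.05+0.4(u-s)\big)=3.045u+1.16u^2-1.16su.$$

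It suffices that the largest task pays at least $k^2+1.16su-0.205u$. Its charge is computed with $b=0.65s+0.4u$.

- If $b\le k$, it pays $k^2+b^2$, and $b^2\ge1.04su\ge1.16su-0.205u$.
- If $b>k$, then $u>2$ and it pays $1.885s+1.16u$. This suffices because $1.885s+(1.365-1.16s)u\ge2.73-0.435s>k^2$.

This proves (12).

The charge in (11) is nondecreasing in $b$, and $b$ does not decrease when a task is added. As a function of $w$, the charge is convex and vanishes at zero, so it is superadditive.

Let $Y_r$ be the weights at $r$ in an optimal profile. From any profile, the unilateral moves to the optimal routes incur total charges at $r$ of at most

$$m_r\sum_{w\in Y_r}c(w,X_r)\le m_r\big(k^2L(Y_r)^2+b(X_r)^2\big).$$

Sum the equilibrium inequalities over the devices and apply (12). The terms $\mathbb E[m_rb(X_r)^2]$ cancel, leaving $\mathbb E[T]\le k^2\min T$. □

By Theorem 1, this mechanism is not stable.

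### B. Congestion Games and Scheduling

If strategies may contain arbitrarily many resources, the lower bound needs no assumption on how charges depend on capacity.

**Corollary 1.** *Consider weighted linear congestion games with resource-dependent weights and arbitrary strategy sets, where charges are given by one positive function of $(w,X,m_r)$. If every such game has a pure equilibrium, then the price of anarchy is at least $\varphi^2$.*

*Proof.* Use only resources with multiplier 1, and let $c$ be their charging function. The ring in Lemma 1 shows that $c$ is symmetric: use $c$ on all four pairs, and omit $B_2$ and $B_4$ if $\alpha\beta<0$.

We now use a cyclic construction as in [11]. Scale the masses in Lemma 2 to integers, and take players $\mathbb Z_n$ with $n$ larger than every $|X|$. Each player has two strategies.

For each pattern and each $j\in\mathbb Z_n$, create $\nu$ resources. They belong to the first strategies of players $j+1,\dots,j+|X|$, with weights $X$. If $y>0$, they also belong to the second strategy of player $j$, with weight $y$.

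By (3), the profile of first strategies is an equilibrium. By (4), its latency is at least $\varphi^2-\delta$ times that of the profile of second strategies. □

Finally, consider minimizing total weighted completion time on unrelated machines, with job weights $v_j$ and processing times $p_{r,j}$. The local search of Caragiannis *et al.* [14] moves job $j$ to another machine whenever this lowers

$$v_jp_{r,j}+\gamma\sum_{i\ne j\text{ on }r}\min\{v_ip_{r,j},\,v_jp_{r,i}\}, \tag{13}$$

where $r$ is the machine of $j$. For a suitable $\gamma$, its local optima have ratio at most $(5+\sqrt5)/4\approx1.809$. In [15], Kashaev gives a lower bound of 1.791. Our patterns close this gap.

**Corollary 2.** *For every $\gamma\ge0$ and $\epsilon>0$, some local optimum of (13) has ratio at least $(5+\sqrt5)/4-\epsilon$.*

*Proof.* Applying (3) to the symmetric function $w^2$ gives $\sum\nu\sum_{w\in X}w^2=\sum\nu y^2$. With (4), this yields

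$$\sum\nu\,\frac{S(X)}2\ge\frac{\varphi^2+1-\delta}2\sum\nu y^2.$$

Apply Lemma 3 with the symmetric function $c(w,X)=w^2+\gamma wL(X)$ and with $\Phi=S/2$.

Regard the nodes of the forest as machines and its edges as jobs. Working down from the roots, choose positive numbers $\mu_r$ and $v_j$ such that $\mu_rv_j^2=m_rw_{j,r}^2$ at both endpoints of every edge. Set $p_{r,j}=\mu_rv_j$ at these endpoints and forbid all other machines.

Then (13) equals $m_rc(w_{j,r},X)$, where $X$ contains the other weights at $r$. Hence the home profile is a local optimum. A machine with weights $X$ has weighted completion time $m_rS(X)/2$ in every order, so the away profile costs $\sum_rm_ry_r^2$. The claim follows from (5) and $(\varphi^2+1)/2=(5+\sqrt5)/4$. □

## VII. Conclusion

In this paper, we have shown that the best ratio of a stable local mechanism for the offloading model of [1] is exactly $(3+\sqrt5)/2$. The factor $R_F$ can be removed, but no sharing rule or toll in this class improves the constant. Giving up guaranteed pure equilibria permits a ratio of 2.1025 at fixed frequencies. Theorem 1 does not cover charges that depend on device identities or that scale differently with capacity. These cases remain open, as does the exact ratio without stability.
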